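# The Sampling Cost of Unknown Detection in Sparse Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wei, Guerrero, and Uribe showed that a count of links suffices to separate linear detection probabilities from the nonnegative factors of a bipartite Poisson network. Their guarantee for the within-group graphs depends on a margin that they leave implicit. We study the sampling cost of this separation for fully observed networks whose detection features are an intercept and independent Gaussians. Let the network have $N$ links and $R$ features, and let the count hold with slack $s\ge1$. We construct networks of degree at most three, with nearly as many factors as rows, on which the count cannot be weakened even by one. Under an explicit prior, their graphs are almost surely identified and have an all-or-nothing recovery threshold. With $M=R+s-1$ and $N/M\to\infty$, the threshold effort is $(N/M)^{(1+o(1))M/s}$, up to factors polynomial in $N$. Above it, exact recovery is possible. Below it, no estimator asymptotically improves on ignoring the data, although effort $N^3$ suffices when detection is known. Conversely, for every network satisfying the count, with detection bounded away from zero, unknown detection shrinks the margin by at most $e^{O(N/s)}$ times a polynomial factor, with high probability. Our networks attain this order in the exponent.

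## I. Introduction

A field survey records only some of the interactions that take place in an ecological network. A low count may therefore reflect a weak interaction or a poor chance of detecting it. A common remedy is to give the intensities a nonnegative factorization and to model detection by observed features [2], [4].

Zhang, Wei, Guerrero, and Uribe [1] use this model to infer three graphs: the cross-group graph of interacting pairs, and two within-group graphs that join nodes sharing a factor. Their theory has two parts. First, if the links are numerous enough, generic features identify the detection coefficients up to scale. Second, if the graphs are identified, penalized maximum likelihood recovers them once the mean is fitted to within a positive margin $\kappa$. Positivity of $\kappa$ is proved by compactness, so the two parts do not say how much sampling is needed.

We ask how strong a finite-sample guarantee the link count can support. The answer depends on the *slack* $s$, the number of equations left over in the count. For full observation and Gaussian features with an intercept, we prove the following.

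- We construct *chain networks*, on which the count of [1] is exactly sharp. One more feature can destroy identification of the within-group graphs (Proposition 1).
- Under an explicit prior on long chains, we locate the effort threshold up to polynomial factors and a factor $1\pm\epsilon$ in the exponent. The transition goes from no useful recovery to exact recovery (Theorem 1). For example, with ten features and slack one, effort $N^9$ is asymptotically useless, whereas $N^3$ suffices with known detection.
- For every network satisfying the count, we bound the loss of margin caused by unknown detection by $e^{O(N/s)}$ times a polynomial factor (Theorem 2). Chain networks attain this order in the exponent (Corollary 1).

Thus slack one suffices for identification, but a polynomial cost on all networks requires slack of order $N/\log N$.

Section II discusses earlier work, and Section III fixes the model. Sections IV and V state the results. The appendices contain the proofs.

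## II. Related Work

*a) Imperfect Detection:* The N-mixture model is due to Royle [3]. Fu et al. [2] combined it with nonnegative factorization and linear detection. Later work treats neural detection [4] and detection without features [5]. The link count and the margin studied here come from [1]. We know of no earlier quantitative version of that count, and no lower bound on the effort in terms of its slack.

*b) Nonnegative Matrix Factorization:* Uniqueness has been studied through scattering conditions [6] and rigidity [7], and robustness of minimum-volume factorization is established in [8]. These works concern the passage from an intensity matrix to its factors. That passage is easy in our examples. The difficulty lies in separating intensity from detection.

*c) Instability near Identification Thresholds:* Real phase retrieval with barely enough measurements can be injective yet unstable [9], [10]. Häggblom [11] gives the exponential rate for Gaussian frames. Those results concern the worst pair of signals, whereas our lower bound concerns a typical truth drawn independently of the features.

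The closest statistical analogue is the all-or-nothing threshold of Reeves, Xu, and Zadik [12] for binary sparse regression. Solved for the signal-to-noise ratio, their threshold has a form similar to ours, with the sample size in place of $s$. In our setting every cell is observed, and the shortage of equations is created by continuous nuisance parameters.

*d) Techniques:* We use a conditional second moment, as in [12], and the planting argument of [13]. The tube estimate in Appendix C is a version of the classical slicing argument for semialgebraic sets [14], [15]. Describing nonnegative factors by the rectangles that support them follows [1].

## III. Model and Problem Statement

*a) Observations:* A parameter is $\zeta=(\mathbf U,\mathbf V,\boldsymbol\alpha)$, where $\mathbf U\in\mathbb R_+^{I\times F}$, $\mathbf V\in\mathbb R_+^{J\times F}$, and $\boldsymbol\alpha\in\mathbb R^R$. It defines intensities $\boldsymbol\Lambda=\mathbf U\mathbf V^\top$, detection probabilities $P_{ij}=\mathbf Z_{ij}^\top\boldsymbol\alpha$, and means $\mu_{ij}=P_{ij}\lambda_{ij}$. A subscript $0$ marks the truth. At effort $E$, we observe the features and independent counts
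$$Y_{ij}\sim\mathrm{Poisson}(E\mu_{0,ij})$$
in all $IJ$ cells. Throughout, the features are independent across cells, with
$$\mathbf Z_{ij}=(1,\mathbf g_{ij}),\qquad \mathbf g_{ij}\sim\mathcal N(\mathbf 0,\mathbf I_n),\qquad n=R-1\ge1.$$
As in [1], the class $\mathcal C$ requires factor entries in $[0,B]$ and detection probabilities in $[p_{\min},1]$, where $p_{\min}>0$.

*b) Graphs and Slack:* The three graphs are the supports of $\mathbf U\mathbf V^\top$, $\mathbf U\mathbf U^\top$, and $\mathbf V\mathbf V^\top$. We count within-group edges as unordered pairs of distinct nodes. An *exact fit* is a parameter in $\mathcal C$ with mean $\boldsymbol\mu_0$. The graphs are *identified* if all exact fits have the same graphs.

Let $\mathcal E_0\ne\emptyset$ be the support of $\boldsymbol\Lambda_0$. Its $N$ elements are the *links*. Let $r$ be the largest value of $|\mathcal I|+|\mathcal J|$ over nonempty rectangles $\mathcal I\times\mathcal J\subseteq\mathcal E_0$. The slack is
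$$s=N-F(r-1)-R+1.\tag{1}$$
The link count of [1] is the condition $s\ge1$.

Suppose $s\ge1$ and the features have a joint density, on $\mathbb R^{IJR}$ or on a product of simplices, supported where $\mathbf P_0>0$. Then almost surely every exact fit has $\boldsymbol\alpha$ proportional to $\boldsymbol\alpha_0$ [1, Prop. 1]. If also $\boldsymbol\Lambda_0$ has rank $F$ and its nonnegative factorization is unique up to scaling and permutation, the graphs are almost surely identified [1, Cor. 1].

*c) Margins:* Define the loss of fit
$$D(\zeta)=\frac1{IJ}\sum_{i,j}\big(\sqrt{\mu_{ij}(\zeta)}-\sqrt{\mu_{0,ij}}\big)^2.$$
Assume the graphs are identified. Let $w_{\min}$ be the least nonzero entry of the three product matrices over all exact fits. Call $\zeta$ *far* if, for every exact fit, some entry of the three products differs from that of $\zeta$ by at least $w_{\min}/3$. The margin is
$$\kappa=\inf\{D(\zeta):\zeta\in\mathcal C\text{ is far}\}.$$

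Theorem 1(b) of [1] states the following. Suppose $\zeta_0\in\mathcal C$, the feature matrix has full column rank, and $3\varepsilon_E<\kappa$. Then thresholding the penalized likelihood estimate at $w_{\min}/2$ recovers the graphs with probability at least $1-2e^{-t}$. For fixed $t$, $B$, and penalty weights, and for $E\ge1$, the quantity $\varepsilon_E$ is at most $\mathrm{poly}(I,J,F,R)\log(2E)/E$.

Let $\kappa_0$ be the same infimum restricted to $\boldsymbol\alpha\in\mathbb R\boldsymbol\alpha_0$. This is the margin when detection is known up to scale. We call $\kappa_0/\kappa\ge1$ the *price of detection*.

## IV. A Sharp Threshold on Chain Networks

### A. The Construction

A chain of length $q\ge2$ has rows $i_{t1},i_{t2}$ and columns $j_{t1},j_{t2}$ for $t\in[q]$. Its links are

- the *squares* $\{i_{t1},i_{t2}\}\times\{j_{t1},j_{t2}\}$, for $t\in[q]$;
- the *bridges* $(i_{t+1,a},j_{ta})$, for $t<q$ and $a\in\{1,2\}$.

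A chain network consists of $M$ disjoint chains, with
$$I=J=2qM,\qquad N=(6q-2)M,\qquad F=(2q-1)M.$$

The *full star* of a node is the set of its links. For each $t\in[q]$, a chain has a partition into $2q-1$ rectangles: square $t$, the full stars of the columns of earlier squares, and the full stars of the rows of later squares. We call square $t$ the *wall*. A wall vector $\sigma\in[q]^M$ chooses one wall in each chain.

**Lemma 1.** *A chain network has $r=4$, and hence $s=M-R+1$. Let $\boldsymbol\Lambda\ge0$ have support $\mathcal E_0$.*

*(a) In every nonnegative factorization of $\boldsymbol\Lambda$ with $F$ terms, the supports of the terms form the partition of a wall vector. A wall vector occurs if and only if $\boldsymbol\Lambda$ is singular on its $M$ walls, and it then determines the terms.*

*(b) In chain $m$, for each $t<q$, five column pairs are edges exactly when $\sigma_m\le t$, and five row pairs are edges exactly when $\sigma_m>t$. These pairs are all distinct. Two further pairs are always edges, and there are no other edges. Thus the network always has $(5q-3)M$ within-group edges.*

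All wall vectors share one cross-group graph, but they give different within-group graphs. The count of [1] reads $R\le M$, and it cannot be relaxed.

**Proposition 1.** *Let $R=M+1$, $B=3$, and $p_{\min}=1/4$. Fix a truth on a chain network with $|\log\lambda_{0,e}|\le1/20$ on the links, factor entries at most $3$, and $\boldsymbol\alpha_0=\frac12(1,\boldsymbol\beta)$, where $\|\boldsymbol\beta\|\le1/4$. With positive probability over the features, $\zeta_0\in\mathcal C$ and the within-group graphs are not identified.*

### B. The Threshold

Now let $2\le R\le M$, so that $s=M-n\ge1$. For square $t$ of chain $m$, let $\mathbf w_{mt}\in\mathbb R^{\mathcal E_0}$ equal $1/2$ on its two diagonal links, $-1/2$ on its other two links, and zero elsewhere. These vectors are orthonormal. The square is singular exactly when $\langle\mathbf w_{mt},\log\boldsymbol\Lambda\rangle=0$, with logarithms taken on the links.

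Set
$$\omega=(128\log N)^{-1/2},\qquad \tau=\omega/\sqrt q.$$
Draw the truth independently of the features, as follows.

1. Draw $\sigma$ uniformly from $[q]^M$.
2. Draw $\boldsymbol\ell$ from $\mathcal N(\mathbf 0,\omega^2\mathbf I_N)$ projected orthogonally to the vectors $\mathbf w_{m\sigma_m}$. Put $\lambda_{0,e}=e^{\ell_e}$.
3. Independently draw $\boldsymbol\beta$ uniformly from the ball of radius $\tau$ in $\mathbb R^n$. Put $\boldsymbol\alpha_0=\frac12(1,\boldsymbol\beta)$.

Let $\mathcal G$ be the event that $|\mathbf g_{ij}^\top\boldsymbol\beta|\le1/4$ in every cell and $|\ell_e|\le1/4$ on every link. Gaussian tails give $\mathbb P(\mathcal G^c)\le4N^{-2}$. The *chain prior* is this law conditioned on $\mathcal G$.

Under this prior, $\mathbf P_0\in[3/8,5/8]$ and every link has mean in $[1/4,1]$. After each column of $\mathbf V_0$ is scaled to have maximum one, $\zeta_0\in\mathcal C$ with $B=3$ and $p_{\min}=1/4$. Estimators may know the prior, including $\mathcal E_0$.

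**Theorem 1.** *Fix $\epsilon\in(0,1)$. The following hold under the chain prior. Here $o(1)$ refers to $q\to\infty$, uniformly over $2\le R\le M$, the stated efforts, and the estimators.*

*(a) Almost surely, $\boldsymbol\Lambda_0$ has rank $F$ and a unique nonnegative factorization, and the graphs are identified. With probability $1-o(1)$, the positive counts reveal the cross-group graph if $E\ge8\log N$. With probability $1-o(1)$, an estimator given $\boldsymbol\alpha_0$ recovers both within-group graphs if $E\ge N^3$.*

*(b) If*
$$E\ge N^4\,q^{(1+\epsilon)M/s},$$
*an estimator using only $(\mathbf Y,\mathbf Z)$ recovers both within-group graphs with probability $1-o(1)$.*

*(c) If*
$$E\le M^{-1}q^{(1-\epsilon)M/s},$$
*every estimator using only $(\mathbf Y,\mathbf Z)$ recovers them with probability $o(1)$. In expectation, it misclassifies at least $(\frac12-o(1))(5q-3)M$ within-group pairs.*

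The proof is in Appendix B. By Lemma 1(b), guessing that every wall lies in the middle of its chain misclassifies $(\frac12+o(1))(5q-3)M$ pairs in expectation. The constant in (c) is therefore optimal.

**Remark 1.** A heuristic count explains the exponent. Detection shifts the contrast of a square by about $\tau$, so about $\sqrt q$ squares in each chain could pass for its wall. This gives $q^{M/2}$ candidate wall vectors. Each imposes $M$ equations on $R-1$ coefficients. The remaining $s$ equations hold by accident, to the accuracy of the data, with probability roughly $E^{-s/2}$. False candidates disappear near $E=q^{M/s}$.

## V. The Price of Detection on Every Network

We now allow an arbitrary support. Let $\lambda_{\min}$ be the least intensity on a link, and put
$$W=IJ+F+B+1/p_{\min}+1/\lambda_{\min}.$$

**Theorem 2.** *Fix nonnegative factors with $s\ge1$, and let $\boldsymbol\alpha_0=\bar p\,(1,\boldsymbol\beta)$, where $\bar p\in[p_{\min},1]$ and $\|\boldsymbol\beta\|\le1$. There is a constant $C$, depending only on $p_{\min}$, with the following property. Outside a set of features of probability at most $3e^{-N/2}$, whenever $\zeta_0\in\mathcal C$:*

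*(a) For every $\zeta\in\mathcal C$, there is $c>0$ such that $c\mathbf P_0\in[p_{\min},1]$ entrywise and*
$$\|\mathbf P-c\mathbf P_0\|_{\max}\le W^Ce^{CN/s}\sqrt{D(\zeta)}.$$

*(b) If the graphs are identified when detection is known up to scale, they remain identified, and*
$$\kappa_0\le W^Ce^{CN/s}\,\kappa.$$

Part (a) is a quantitative form of [1, Prop. 1] for Gaussian features. It needs no uniqueness assumption on the factors. The exponent in (b) has the right order.

**Corollary 1.** *There is an absolute constant $C$ such that, under the chain prior, with probability $1-o(1)$,*
$$\kappa_0\ge N^{-C}\qquad\text{and}\qquad\kappa_0/\kappa\ge N^{-C}q^{M/(3s)}.$$
*In particular, there are a fixed $q$ and $c>0$ such that, for all $2\le R\le M$, the price is at least $N^{-C}e^{cN/s}$ with probability at least $0.9$.*

Both proofs are in Appendix C. For fixed $p_{\min}$, the price is polynomial in $W$ on every network when $s=\Omega(N/\log N)$. It is superpolynomial on chain networks of a fixed large length when $s=o(N/\log N)$.

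**Remark 2.** Chain networks are sparse, but their rank is not small: $F=(1-\frac1{2q})I$. Some proportionality is forced at degree three, since a factor meets at most three rows. The exponent in Theorem 1 belongs to the stated prior, and the estimator in part (b) uses exhaustive search. Theorem 2 is matched when $M$ is proportional to $N$. For much longer chains, its general bound exceeds the threshold of Theorem 1.

## VI. Conclusion

The link count of [1] is sharp for identification, but it does not by itself give a polynomial sampling guarantee. With Gaussian features, the worst-case price of unknown detection is exponential in the number of links divided by the slack. On chain networks, this cost binds every estimator, even for partial recovery.

Two questions remain open. Can the general bound be improved to $N^{O(1+R/s)}$ when there are few features? Does the same obstruction occur for dense networks of fixed rank?

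## Appendix A: Structure of Chain Networks

### A. Proof of Lemma 1

Two rows have more than one common neighbor only if they belong to the same square, and they then have exactly two. Hence every rectangle in $\mathcal E_0$ is a whole square or a *star*, meaning a set of links at one node. Degrees are at most three, so $r=4$. Since $N-3F=M$, (1) gives $s=M-R+1$.

*(a)* The supports of the nonzero terms are rectangles covering $\mathcal E_0$, and each lies in one chain. The $2q-2$ bridges of a chain form a matching and lie in no square. A cover therefore uses at least $2q-2$ stars. A cover with no square uses at least $2q$ stars, since the diagonal links also form a matching.

Each chain thus needs at least $2q-1$ rectangles. The budget $F$ forces exactly one square and $2q-2$ stars in each chain. Because $4+3(2q-2)=6q-2$, all these stars have three links and the rectangles are disjoint.

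Suppose the square is at $t$. The full star of any of its nodes would overlap it. The bridges between $t$ and $t+1$ must therefore be covered by the row stars of square $t+1$. These cover that square, so the argument continues to the end of the chain. Symmetrically, the earlier squares are covered by column stars.

Since the rectangles are disjoint, each term equals the restriction of $\boldsymbol\Lambda$ to its rectangle. This restriction always has rank one on a star. On the wall, it has rank one exactly when it is singular.

*(b)* If $t<\sigma_m$, the column stars of square $t$ join both of its rows to both rows of square $t+1$. The two rows of square $t+1$ share a factor exactly when $t+1\le\sigma_m$. These are the five row pairs. The rows of square $1$ always share a factor, and no other row pairs do. The argument for columns is symmetric. ∎

### B. Proof of Proposition 1

Choose a wall vector $\sigma'$ different from that of the truth. Put $\theta_m=\langle\mathbf w_{m\sigma'_m},\log\boldsymbol\Lambda_0\rangle$, so $|\theta_m|\le1/10$.

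First consider the following features. For each $m$, the vector $\mathbf g$ is the $m$-th unit vector on one diagonal link of square $(m,\sigma'_m)$. It is zero in all other cells. For $\boldsymbol\alpha=\frac12(1,\mathbf b)$, the intensities $\lambda_{ij}=\mu_{0,ij}/P_{ij}$ are singular on the walls of $\sigma'$ exactly when
$$\log(1+b_m)=\log(1+\beta_m)+2\theta_m,\qquad m\in[M].$$
At the solution, $1+b_m\in(0.6,1.6)$, the intensities are below $2$, and the Jacobian in $\mathbf b$ is nonsingular.

By the implicit function theorem, the $M$ singularity equations remain solvable on an open set of features. On a small enough such set, $\mathbf P$ and $\mathbf P_0$ stay in $(1/4,1)$ and the intensities stay below $3$. Lemma 1 then gives an exact fit in $\mathcal C$ with different within-group graphs. The open set has positive probability. ∎

## Appendix B: Proof of Theorem 1

*Overview.* Lemma 2 bounds the chance that two detection vectors affect a square in the same way. Part (b) then follows from a first-moment estimate. For part (c), we show that a posterior sample shares almost no walls with the truth.

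We work before conditioning on $\mathcal G$ and set $\mathbf Y=\mathbf 0$ outside $\mathcal G$. This changes probabilities by $o(1)$. The letter $C$ denotes absolute constants. We use the following bound [17] for an $a\times b$ standard Gaussian matrix $\mathbf A$:
$$\mathbb P\big(\|\mathbf A\|>\sqrt a+\sqrt b+t\big)\le e^{-t^2/2}.\tag{2}$$
We also use that a ball of radius $u\sqrt k$ in $\mathbb R^k$ has volume at most $(Cu)^k$.

### A. A Density Bound

We say that $X$ has *density at most $b$ on an event $A$* if $\mathbb P(X\in T,A)\le b\,\mathrm{vol}(T)$ for all Borel sets $T$.

**Lemma 2.** *Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$, $\|\boldsymbol\beta\|\le1$, $\|\boldsymbol\gamma\|=1$, and $b\ge1$. On the event $0<1+\mathbf g^\top\boldsymbol\beta\le b$, the ratio $X=\mathbf g^\top\boldsymbol\gamma/(1+\mathbf g^\top\boldsymbol\beta)$ has density at most $b$.*

*Proof.* It suffices to treat intervals $[x-\delta,x+\delta]$ with $b\delta\le1/4$. On the event, $|X-x|\le\delta$ implies
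$$|\mathbf g^\top(\boldsymbol\gamma-x\boldsymbol\beta)-x|\le b\delta.$$
If $|x|\le1/2$, the Gaussian variable here has standard deviation at least $1/2$, so its density is below one. If $|x|>1/2$, it must take a value $z$ with $|z|\ge1/4$. At such points every centered Gaussian has density at most $1/(|z|\sqrt{2\pi e})<1$. In both cases the probability is at most $2b\delta$. ∎

Let $\mathbf G$ be the $N\times n$ matrix of link features. Define
$$d_e(\mathbf b)=\log\big(1+[\mathbf g_e^\top\mathbf b]\big),\qquad \phi_{mt}(\mathbf b)=\langle\mathbf w_{mt},\mathbf d(\mathbf b)\rangle,$$
where $[\cdot]$ clips to $[-1/2,1/2]$. Then $|d_e(\mathbf b)-d_e(\mathbf b')|\le2|\mathbf g_e^\top(\mathbf b-\mathbf b')|$.

Fix $\|\boldsymbol\beta\|\le1$ and $\mathbf b$ with $\rho=\|\mathbf b-\boldsymbol\beta\|>0$. On the event that neither vector is clipped on square $(m,t)$,
$$\phi_{mt}(\mathbf b)-\phi_{mt}(\boldsymbol\beta)\ \text{ has density at most }9/\rho.\tag{3}$$
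Indeed, condition on the features of three links. The fourth contributes $\pm\frac12\log(1+\rho X)$, where $X$ has density at most $3/2$ by Lemma 2 and $1+\rho X\le3$. A change of variables gives (3).

### B. Proof of Part (a)

Put $\theta_{mt}=\langle\mathbf w_{mt},\boldsymbol\ell\rangle$. Given $\sigma$, these values vanish on the walls and are independent $\mathcal N(0,\omega^2)$ elsewhere. Almost surely, only the walls are singular, so Lemma 1 gives uniqueness. The matrix is block triangular, and the ranks of its diagonal blocks sum to $F$. Its rank is therefore $F$.

An invertible linear change of coordinates maps any bounded part of the hyperplane $\{(1,\mathbf g)\}$ into the simplex. Applying the results of [1] quoted in Section III on an increasing sequence of such parts gives identification almost surely.

If $E\ge8\log N$, some link has a zero count with probability at most $Ne^{-E/4}\le1/N$.

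Next, let $\vartheta=\omega/(N\log N)$. By a union bound, with probability $1-o(1)$,
$$|\theta_{mt}|>\vartheta\quad\text{for every square that is not a wall.}\tag{4}$$
Let $\widehat y_{mt}=\langle\mathbf w_{mt},\log\mathbf Y\rangle$. For $\eta\le1$ and $E\ge C\eta^{-2}\log N$, Poisson tail bounds give, with probability $1-o(1)$,
$$|\widehat y_{mt}-\theta_{mt}-\phi_{mt}(\boldsymbol\beta)|\le\eta\quad\text{for all }m,t.\tag{5}$$
Take $\eta=\vartheta/3$, which $E\ge N^3$ permits for large $q$. The wall of chain $m$ is then the minimizer of $|\widehat y_{mt}-\phi_{mt}(\boldsymbol\beta)|$. ∎

### C. Proof of Part (b)

*Step 1: The estimator.* Put
$$L=3+2\sqrt{\log q},\qquad \rho_0=\frac{\vartheta}{4L\sqrt M},\qquad \eta=\rho_0\,q^{-(1+\epsilon)M/(2s)}.$$
The assumed effort gives (5), because $\rho_0^{-2}\log N=O(N^3\log^5N)$. By (2) and a union bound over wall vectors, with probability at least $1-q^{-M}$, the features on the $4M$ wall links of every wall vector form a matrix of norm at most $L\sqrt M$. Call the data *regular* if this bound, (4), (5), and $\mathcal G$ all hold.

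The estimator finds a pair $(\mathbf b,\sigma')$ satisfying
$$\|\mathbf b\|\le\tau,\qquad\max_e|\mathbf g_e^\top\mathbf b|\le\tfrac14,\qquad\max_m|\widehat y_{m\sigma'_m}-\phi_{m\sigma'_m}(\mathbf b)|\le\eta,$$
and returns the graphs of $\sigma'$. For regular data the truth is such a pair. Define
$$\Delta_m(\mathbf b,\sigma')=\theta_{m\sigma'_m}+\phi_{m\sigma'_m}(\boldsymbol\beta)-\phi_{m\sigma'_m}(\mathbf b).$$
For regular data, every pair found has $|\Delta_m|\le2\eta$ for all $m$. If also $\|\mathbf b-\boldsymbol\beta\|\le\rho_0$, then
$$|\theta_{m\sigma'_m}|\le2\eta+2L\sqrt M\rho_0\le\vartheta,$$
and (4) gives $\sigma'=\sigma$.

*Step 2: A distant solution creates volume.* Let $\mathcal S$ be the set of $\mathbf b'$ with $\rho_0/2\le\|\mathbf b'-\boldsymbol\beta\|\le3\tau$ for which some $\sigma'$ satisfies two conditions:

- neither $\mathbf b'$ nor $\boldsymbol\beta$ is clipped on the walls of $\sigma'$;
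- $\|\boldsymbol\Delta(\mathbf b',\sigma')\|\le4\eta\sqrt M$.

Suppose the data are regular and the estimator finds $\mathbf b$ with $\|\mathbf b-\boldsymbol\beta\|>\rho_0$. Moving $\mathbf b$ by at most $\eta/L$ changes $\boldsymbol\Delta$ by at most $2\eta\sqrt M$. It changes $\mathbf g_e^\top\mathbf b$ on each wall link by at most $\eta\sqrt M\le1/4$. Also $\eta/L\le\min(\rho_0/2,\tau)$. Hence
$$\mathrm{vol}(\mathcal S)\ge v_n(\eta/L)^n,\tag{6}$$
where $v_n$ is the volume of the unit ball.

*Step 3: Expected volume.* Condition only on $(\boldsymbol\beta,\sigma)$, and fix $\mathbf b'$ at distance $\rho\le3\tau$ from $\boldsymbol\beta$. For fixed $\sigma'$, the coordinates $\Delta_m$ depend on independent chains. If $\sigma'_m=\sigma_m$, then (3) applies. Otherwise, the Gaussian term $\theta_{m\sigma'_m}$ bounds the density by $1/\omega$. Summing over $\sigma'$ and using $q/\omega\le3\sqrt q/\rho$ gives
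$$\mathbb P(\mathbf b'\in\mathcal S)\le(C\eta)^M\Big(\frac9\rho+\frac q\omega\Big)^M\le\Big(\frac{C\sqrt q\,\eta}{\rho}\Big)^M.$$
Since $M=n+s$, integration over $\rho\ge\rho_0/2$ yields
$$\mathbb E\,\mathrm{vol}(\mathcal S)\le(C\sqrt q\,\eta)^M\,v_n\,\frac ns\Big(\frac2{\rho_0}\Big)^s.$$
By Markov's inequality, (6) has probability at most
$$(CL\sqrt q)^M(\eta/\rho_0)^s=(CLq^{-\epsilon/2})^M=o(1).\qquad∎$$

### D. Proof of Part (c)

*Step 1: A continuous experiment.* Now set $\eta=\omega q^{-(1-\epsilon)M/(2s)}$. Let $\xi_1,\dots,\xi_M$ be independent and uniform on $[-\eta,\eta]$, and define
$$\mathbf x=\boldsymbol\ell+\mathbf d(\boldsymbol\beta)+\sum_m\xi_m\mathbf w_{m\sigma_m}.$$
From $\mathbf x$, generate independent Poisson counts with means $Ee^{x_e}/2$ on the links. On $\mathcal G$, these means equal the true ones except on $4M$ links, where their ratio lies in $[e^{-\eta/2},e^{\eta/2}]$.

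The total variation distance between product Poisson laws with means $(a_e)$ and $(b_e)$ is at most $\big(\sum_e(\sqrt{a_e}-\sqrt{b_e})^2\big)^{1/2}$. Here this is at most $\sqrt{EM\eta^2}\le\omega=o(1)$. Features outside the links are independent of everything else. Thus any estimator from $(\mathbf Y,\mathbf Z)$ can be simulated from $(\mathbf x,\mathbf G)$, with an $o(1)$ change in each error probability. We study the latter experiment.

*Step 2: Two parameters.* Let $p_{\sigma\boldsymbol\beta}$ be the density of $\mathbf x$ given $(\sigma,\boldsymbol\beta,\mathbf G)$, and let $Q$ be the density of $\mathcal N(\mathbf 0,\omega^2\mathbf I_N)$. Let $\mathcal A(\boldsymbol\beta)$ be the event that $\boldsymbol\beta$ is clipped on no link and $\|\mathbf G\boldsymbol\beta\|\le2\tau\sqrt N$. It has probability $1-o(1)$, and it implies
$$\|\mathbf d(\boldsymbol\beta)\|^2\le16N\tau^2\le96M\omega^2.$$

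Take two parameters $(\sigma,\boldsymbol\beta)$ and $(\sigma',\boldsymbol\beta')$ with $k$ common walls. In an orthonormal basis containing all the $\mathbf w_{mt}$, the integral $\int p_{\sigma\boldsymbol\beta}\,p_{\sigma'\boldsymbol\beta'}/Q$ factors over coordinates. Let $a$ and $a'$ be corresponding coordinates of $\mathbf d(\boldsymbol\beta)$ and $\mathbf d(\boldsymbol\beta')$. There are three cases.

- If the coordinate is a wall for neither parameter, its factor is $\exp(aa'/\omega^2)$.
- If it is a wall for the first only, its factor is at most $\exp((|a|+\eta)|a'|/\omega^2)$. The reverse case is symmetric.
- If it is a common wall, its factor is at most
$$\frac{\sqrt{2\pi}\,\omega}{2\eta}\exp\Big(\frac{(|a|+\eta)^2}{2\omega^2}\Big)\,\mathbf 1\{|a-a'|\le2\eta\}.$$

Since $\eta\le\omega$, the exponents sum to at most $CM$ on $\mathcal A(\boldsymbol\beta)\cap\mathcal A(\boldsymbol\beta')$. The common walls have independent features, so (3) gives
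$$\mathbb E_{\mathbf G}\Big[\mathbf 1_{\mathcal A(\boldsymbol\beta)\cap\mathcal A(\boldsymbol\beta')}\int\frac{p_{\sigma\boldsymbol\beta}\,p_{\sigma'\boldsymbol\beta'}}Q\Big]\le C^MT^k,\tag{7}$$
where
$$T=\frac\omega\eta\min\Big\{1,\frac{36\eta}{\|\boldsymbol\beta-\boldsymbol\beta'\|}\Big\}.$$

*Step 3: Averaging over the prior.* For independent prior draws, $\mathbb P(\|\boldsymbol\beta-\boldsymbol\beta'\|\le u)\le(u/\tau)^n$. Hence
$$\mathbb E\,T^M\le\Big(\frac\omega\eta\Big)^M\Big(\frac{36\eta}\tau\Big)^n\int_0^1u^{-n/M}\,du=36^n\,\frac Ms\Big(\frac\omega\eta\Big)^sq^{n/2}\le C^Mq^{(1-\epsilon/2)M}.$$
Jensen's inequality gives $\mathbb E\,T^k\le C^kq^{(1-\epsilon/2)k}$ for $k\le M$.

Two independent wall vectors have $k$ common walls with probability at most $\binom Mkq^{-k}$. Fix $\delta\in(0,1)$. The prior average of the left side of (7), restricted to $k\ge\delta M$, is therefore at most
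$$C^M\sum_{k\ge\delta M}\binom Mkq^{-\epsilon k/2}\le(2Cq^{-\epsilon\delta/2})^M=o(1).\tag{8}$$

*Step 4: Posterior overlap.* Let $p$ be the density of $\mathbf x$ given $\mathbf G$. Now let $(\sigma',\boldsymbol\beta')$ be a posterior sample given $(\mathbf x,\mathbf G)$. Conditionally on $\mathbf G$, the truth, this sample, and $\mathbf x$ have joint density $p_{\sigma\boldsymbol\beta}\,p_{\sigma'\boldsymbol\beta'}/p$ with respect to two copies of the prior and Lebesgue measure.

The event $p(\mathbf x)<\delta Q(\mathbf x)$ has probability at most $\delta$. Outside it, $1/p\le1/(\delta Q)$. Each of $\mathcal A(\boldsymbol\beta)$ and $\mathcal A(\boldsymbol\beta')$ fails with probability $o(1)$. By (8),
$$\mathbb P(k\ge\delta M)\le\delta+o(1).$$
Since $\delta$ is arbitrary and the chains are exchangeable,
$$\pi_*:=\mathbb P(\sigma'_m=\sigma_m)=\mathbb E\,k/M=o(1).\tag{9}$$
The best probability of exact recovery is the expected maximum posterior mass of a wall vector. By Cauchy–Schwarz, it is at most $\mathbb P(\sigma'=\sigma)^{1/2}\le\sqrt{\pi_*}$.

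*Step 5: From walls to edges.* Permute the squares of chain $m$, moving their features, their coordinates of $\mathbf x$, and the wall label together. Leave the bridge coordinates fixed. This preserves the law of $(\sigma,\mathbf x,\mathbf G)$. Consequently, given $\sigma_m\ne\sigma'_m$, the pair $(\sigma_m,\sigma'_m)$ is uniform over ordered pairs of distinct positions.

Let $f=\mathbb P(\sigma_m\le t\mid\mathbf x,\mathbf G)$. Then $\mathbb Ef=t/q$, and
$$\mathbb Ef^2=\pi_*\frac tq+(1-\pi_*)\frac{t(t-1)}{q(q-1)}\le\pi_*+\Big(\frac tq\Big)^2.$$
Every test of the event $\sigma_m\le t$ therefore errs with probability at least
$$\mathbb E\min(f,1-f)\ge\min(t/q,1-t/q)-\sqrt{\pi_*}.$$
By Lemma 1(b), this event determines the status of ten pairs. Using (9) and Step 1, the expected number of misclassified pairs is at least
$$10M\sum_{t=1}^{q-1}\big(\min(t/q,1-t/q)-o(1)\big)=\big(\tfrac12-o(1)\big)(5q-3)M.\qquad∎$$

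## Appendix C: Proofs of Section V

*Overview.* All changes of detection that the factors can absorb lie in one semialgebraic cone. We bound the volume near this cone and show that the random feature directions stay away from it.

### A. A Tube Estimate

**Lemma 3.** *Let $\mathcal T\subseteq\mathbb R^N$ be semialgebraic of dimension at most $k<N$. Suppose its intersection with every axis-parallel affine subspace, including $\mathbb R^N$, has at most $K$ connected components. There is an absolute constant $C$ such that, for $L\ge1$ and $0<u\le1$,*
$$\mathrm{vol}\{\mathbf x:\|\mathbf x\|\le L\sqrt N,\ \mathrm{dist}(\mathbf x,\mathcal T)\le u\sqrt N\}\le K(CL)^Nu^{N-k}.$$

*Proof.* Every projection of $\mathcal T$ onto $k+1$ coordinates has measure zero. We can thus shift a cubic grid of mesh $u$ so that $\mathcal T$ meets no face of codimension greater than $k$.

For each closed grid cube meeting $\mathcal T$, choose a face of least dimension that meets $\mathcal T$. Its relative boundary misses $\mathcal T$. The face therefore contains a whole component of the intersection of $\mathcal T$ with its affine hull. That hull and component determine the face, and a face of codimension $j$ belongs to $2^j$ cubes. Hence the part of $\mathcal T$ in any unit cube meets at most
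$$K\sum_{j\le k}\binom Nj(4/u)^j2^j\le K9^Nu^{-k}$$
grid cubes.

Only points of $\mathcal T$ in the ball of radius $(L+1)\sqrt N$ matter, and $(CL)^N$ unit cubes cover that ball. The $u\sqrt N$-neighborhood of one grid cube has volume at most $(Cu)^N$. Multiplying these bounds proves the lemma. ∎

### B. Proof of Theorem 2

Constants in this proof may depend on $p_{\min}$.

*Step 1: The cone.* Let $\mathcal M$ be the set of products $\mathbf U\mathbf V^\top$ of nonnegative factors with $F$ columns whose support is exactly $\mathcal E_0$. No upper bound is placed on the entries. Define
$$\mathcal T=\big\{(t+\lambda_{0,e}/\lambda_e)_{e\in\mathcal E_0}:t\in\mathbb R,\ \boldsymbol\Lambda\in\mathcal M\big\}.$$
Each rank-one term has at most $r-1$ free parameters. Thus $\dim\mathcal T\le k:=F(r-1)+1$, and (1) gives $N-k=s+n-1$.

A maximal rectangle is determined by its column set, which is a subset of the at most $r-1$ neighbors of one of its rows. At most $N$ rows have links, and $F\le F(r-1)\le N$. The number of multisets of $F$ maximal rectangles is therefore at most
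$$\binom{N+F-1}{F}2^{F(r-1)}\le8^N.$$

Fix one multiset, and write the factor entries on its rectangles as squares of real variables. There are at most $Fr\le2N$ such variables. Add $t$ and variables $z_e$ satisfying $z_e\lambda_e=1$. Fixing a coordinate of $\mathcal T$ fixes $t+\lambda_{0,e}z_e$.

Each axis-parallel slice of $\mathcal T$ is thus a union of at most $8^N$ continuous images of real algebraic sets. These sets are defined by equations of degree at most five in at most $3N+1$ variables. By Milnor's theorem [16], equations of degree at most $d$ in $m$ real variables define a set with at most $d(2d-1)^{m-1}$ components. Lemma 3 therefore applies with $K=C^N$.

*Step 2: The features avoid the cone.* Define the linear map
$$X_e(\boldsymbol\gamma)=\frac{\mathbf g_e^\top\boldsymbol\gamma}{1+\mathbf g_e^\top\boldsymbol\beta},\qquad e\in\mathcal E_0.$$
When $\zeta_0\in\mathcal C$, the denominators lie in $[p_{\min},1/p_{\min}]$. For a fixed unit vector $\boldsymbol\gamma$, Lemma 2 and independence bound the density of $\mathbf X(\boldsymbol\gamma)$ on this event by $p_{\min}^{-N}$.

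Since $n\le N\le IJ$, (2) shows that, except with probability $2e^{-N/2}$,
$$\|\mathbf G\|\le3\sqrt N,\qquad\max_{i,j}\|\mathbf g_{ij}\|\le3\sqrt{IJ}.\tag{10}$$
If (10) holds and $\zeta_0\in\mathcal C$, the map $\mathbf X$ has norm at most $L\sqrt N$, where $L=3/p_{\min}$.

Let $u\le1/(1+L)$. Comparing volumes with a spherical shell gives a $u$-net of the unit sphere with at most $2n(3/u)^{n-1}$ points. If some unit vector is mapped within $u\sqrt N$ of $\mathcal T$, then some net point is mapped within $(1+L)u\sqrt N$. By Lemma 3, the probability that this happens together with (10) and $\zeta_0\in\mathcal C$ is at most
$$2n(3/u)^{n-1}\,C^Nu^{s+n-1}\le C_1^Nu^s.$$
Take $C_1\ge1+L$ and $u=(2C_1)^{-N/s}$. Outside an event of probability $3e^{-N/2}$, whenever $\zeta_0\in\mathcal C$, we have (10) and
$$\mathrm{dist}(\mathbf X(\boldsymbol\gamma),\mathcal T)\ge u\sqrt N\,\|\boldsymbol\gamma\|\qquad\text{for all }\boldsymbol\gamma.\tag{11}$$
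Here we used that $\mathcal T$ is invariant under positive scaling.

*Step 3: Rounding to the true support.* Let $\zeta\in\mathcal C$ and $h=\sqrt{IJ\,D(\zeta)}$. We may assume $h\le W^{-C}$ for a large constant $C$, since otherwise (a) holds with $c=1$.

Outside $\mathcal E_0$, we have $\lambda_{ij}\le h^2/p_{\min}$. Set to zero every factor entry that is at most $h/\sqrt{p_{\min}}$. The resulting product $\widetilde{\boldsymbol\Lambda}$ vanishes outside $\mathcal E_0$, and it differs from $\boldsymbol\Lambda$ by at most $FBh/\sqrt{p_{\min}}$ entrywise. Also $|\mu_e-\mu_{0,e}|\le2B\sqrt F\,h$. Thus $|P_e\widetilde\lambda_e-P_{0,e}\lambda_{0,e}|\le W^4h$ on the links.

As $P_{0,e}\lambda_{0,e}\ge W^{-2}$ and $h$ is small, $\widetilde\lambda_e\ge W^{-2}/2$. Consequently,
$$\widetilde{\boldsymbol\Lambda}\in\mathcal M,\qquad\Big|\frac{P_e}{P_{0,e}}-\frac{\lambda_{0,e}}{\widetilde\lambda_e}\Big|\le W^8h\quad(e\in\mathcal E_0).\tag{12}$$

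*Step 4: Part (a).* Write $\boldsymbol\alpha=c'\boldsymbol\alpha_0+\bar p\,(0,\boldsymbol\gamma)$ with $c'\in\mathbb R$. Then $P_e/P_{0,e}=c'+X_e(\boldsymbol\gamma)$. Equations (11) and (12) give $\|\boldsymbol\gamma\|\le W^8h/u$. By (10),
$$\|\mathbf P-c'\mathbf P_0\|_{\max}\le3\sqrt{IJ}\,W^8h/u.$$
Let $c$ be the point nearest to $c'$ in the interval $[p_{\min}/\min\mathbf P_0,\ 1/\max\mathbf P_0]$, which contains one. Since $\mathbf P\in[p_{\min},1]$, we have $|c-c'|\le\|\mathbf P-c'\mathbf P_0\|_{\max}/p_{\min}$. This proves (a).

*Step 5: Part (b).* If $h=0$, then $\boldsymbol\gamma=\mathbf 0$. The exact fits are therefore the same with known and unknown detection.

Whether $\zeta$ is far depends only on its factors. If $\zeta$ is far, so is $\zeta'=(\mathbf U,\mathbf V,c\boldsymbol\alpha_0)\in\mathcal C$. By the triangle inequality,
$$\sqrt{\kappa_0}\le\sqrt{D(\zeta')}\le\sqrt{D(\zeta)}+B\sqrt{F/p_{\min}}\;\|\mathbf P-c\mathbf P_0\|_{\max}.$$
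Apply (a), take the infimum over far $\zeta$, and enlarge $C$. ∎

### C. Proof of Corollary 1

*Step 1: The margin with known detection.* Assume (4). Let $\zeta=(\mathbf U,\mathbf V,c\boldsymbol\alpha_0)\in\mathcal C$, so $c\in[2/5,8/3]$. Suppose $h=\sqrt{IJ\,D(\zeta)}$ is below a sufficiently large negative power of $N$.

By (12), $c\widetilde{\boldsymbol\Lambda}$ agrees with $\boldsymbol\Lambda_0$ on the links up to relative error $N^Ch$. Lemma 1 and (4) force the rounded factors to have the true walls. Each rounded term $\widetilde{\mathbf u}\widetilde{\mathbf v}^\top$ thus approximates the rank-one restriction of $\boldsymbol\Lambda_0/c$ to its rectangle.

The entries of this term are below $4$, so one of its two vectors, say $\widetilde{\mathbf u}$, has maximum at most $2$. Factor the true restriction as $\mathbf u'\mathbf v'^\top$ with $\max\mathbf v'=\max\widetilde{\mathbf v}$. Both vectors change by relative amounts $O(N^Ch)$ and remain bounded by $B=3$. This gives an exact fit whose three product matrices are within $N^{C'}h$ of those of $\zeta$.

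In every exact fit, each link is covered by a single term and has intensity at least $1/4$. All nonzero factor entries are then at least $1/12$, so $w_{\min}\ge1/144$. Hence $\zeta$ is not far. This proves $\kappa_0\ge N^{-C}$ after enlarging $C$.

*Step 2: The margin with unknown detection.* Take $E=q^{M/(2s)}/M$. If $E<1$, the claimed bound on the price follows from $\kappa_0\ge\kappa$. Assume $E\ge1$.

Compute the estimator of [1] with unit penalty weights, and keep the $(5q-3)M$ heaviest within-group pairs. This rule does not need to know $w_{\min}$. By [1, Thm. 1(b)] with $t=2$, it is exact with conditional probability at least $1/2$ whenever $\kappa>3\varepsilon_E$.

By Theorem 1(c) with $\epsilon=1/2$, it is exact with probability $o(1)$. Therefore, with probability $1-o(1)$,
$$\kappa\le3\varepsilon_E\le N^Cq^{-M/(3s)}.$$
Together with Step 1, this proves the bound on the price. For the last claim, fix $q$ large and use $M\ge N/(6q)$. ∎

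## References

[1] A. Zhang, T. Wei, M. J. Guerrero, and C. A. Uribe, "Sparse network inference under imperfect detection and its application to ecological networks," arXiv:2604.18820, 2026.

[2] X. Fu, E. Seo, J. Clarke, and R. A. Hutchinson, "Link prediction under imperfect detection: Collaborative filtering for ecological networks," *IEEE Trans. Knowl. Data Eng.*, vol. 33, no. 8, pp. 3117–3128, 2021.

[3] J. A. Royle, "N-mixture models for estimating population size from spatially replicated counts," *Biometrics*, vol. 60, no. 1, pp. 108–115, 2004.

[4] S. Ibrahim, X. Fu, R. Hutchinson, and E. Seo, "Under-counted tensor completion with neural incorporation of attributes," in *Proc. ICML*, 2023.

[5] T. Nguyen, S. Ibrahim, R. A. Hutchinson, and X. Fu, "Under-counted matrix completion without detection features," in *Proc. IEEE ICASSP*, 2025.

[6] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, pp. 211–224, 2014.

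[7] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," arXiv:1902.02868, 2019.

[8] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[9] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 37, pp. 106–125, 2014.

[10] R. Balan and Y. Wang, "Invertibility and robustness of phaseless reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 38, pp. 469–488, 2015.

[11] C. E. Häggblom, "Gaussian critical-threshold instability in real phase retrieval," arXiv:2609.28198, 2026.

[12] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[13] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. IEEE FOCS*, 2008.

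[14] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, vol. 1834. Springer, 2004.

[15] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116, 2023.

[16] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, pp. 275–280, 1964.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.
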